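\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cc}{Corollary}
\theoremstyle{remark}
\newtheorem{Rk}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{A square-root threshold for the input-to-state stability of upwind schemes for quasilinear hyperbolic balance laws with boundary disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-dimensional quasilinear hyperbolic balance laws with non-vanishing speeds, a smooth static boundary feedback and additive boundary disturbances are studied. Under a strict CFL condition, the upwind splitting scheme is proved to be input-to-state stable (ISS) in the maximum norm, with a mesh-independent linear gain, for all data and disturbances of amplitude at most $c\sqrt{\Delta x}$, if and only if its linearisation is exponentially stable in that norm uniformly in the mesh. No bound on discrete derivatives is assumed. Suppose that two characteristic fields which enter at the same end have a Lie bracket with an outgoing component. Then no such feedback improves the order $\sqrt{\Delta x}$, and the differential equation itself is not ISS in the maximum norm with respect to the amplitude of the disturbance, even for smooth solutions. In particular, for the full Euler equations with subsonic inflow, arbitrarily small errors in the inlet velocity and temperature can drive the inlet pressure to any positive value. For the frictionless Saint-Venant equations on a flat bed, ISS in the maximum norm fails once bores are admitted. In an explicit $3\times3$ example, disturbances of order $\sqrt{\Delta x}$ make the numerical solution unbounded in every norm.
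\end{abstract}

\section{Introduction}\label{sec:intro}

The object of this paper is the $k\times k$ quasilinear hyperbolic system of balance laws
\begin{equation}\label{eq:pde}
\partial_tW+A(W,x)\,\partial_xW+S(W,x)=0,\qquad (x,t)\in[0,l]\times[0,+\infty),
\end{equation}
written in variables in which the steady state is $W\equiv0$ and $A(0,x)$ is diagonal. The first $m$ characteristic speeds are positive and the others are negative. Accordingly, $W=[W^+,W^-]^\top$ with $W^+\in\R^m$. The initial condition is $W(x,0)=W_0(x)$, and the boundary conditions are
\begin{equation}\label{eq:bc}
\begin{bmatrix}W^+(0,t)\\ W^-(l,t)\end{bmatrix}
=G\left(\begin{bmatrix}W^+(l,t)\\ W^-(0,t)\end{bmatrix}\right)+b(t),
\end{equation}
where $G$ is a feedback law and $b(t)\in\R^k$ is a disturbance.

Such systems model gas pipelines and open channels \cite{BC}, with $b$ representing the errors of sensors and actuators. One usually knows how large these errors are, but not how fast they vary. It is therefore desirable to have an estimate of input-to-state stability (ISS) which contains only $\sup|b|$.

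For linear systems, Weldegiyorgis and Banda \cite{WB} obtained such an estimate in the $L^2$-norm, both for the differential equation and for an upwind scheme with time splitting. They left open the nonlinear case and the role of numerical viscosity. Bastin, Coron and Hayat \cite{BCH} gave sufficient conditions for ISS in sup norms. For semilinear systems their estimate needs only $\sup|b|$, but for quasilinear systems it also contains $\sup|b'|$. Large initial gradients are admitted in \cite{Large} under structural assumptions. On the numerical side, Banda and Herty \cite{BH} proved decay on finite time intervals for nonlinear systems in diagonal form with small data and bounded discrete gradients. Random and semilinear systems are treated in \cite{CHK} and \cite{GNSV}. The effect of numerical viscosity on linear decay rates is studied in \cite{BW,HHMT}.

Our aim is to determine how large a disturbance the nonlinear scheme tolerates when only its amplitude is known. The answer links the two questions of \cite{WB}, because the tolerance is produced by numerical viscosity. For smoothly diagonalisable $A$ and under a strict CFL condition, we prove the following.
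\begin{enumerate}
\item If the linearised scheme is exponentially stable in the maximum norm, uniformly in the mesh, then the nonlinear scheme is ISS in that norm, for all times, for arbitrary data and disturbances of amplitude $c\sqrt{\Delta x}$. The converse also holds (Theorem \ref{thm:iss}). Neither Riemann invariants nor an entropy are required.
\item Under the bracket condition \textbf{N} below, no feedback of the form \eqref{eq:bc} gives a mesh-independent linear gain in the maximum norm beyond amplitudes of order $\sqrt{\Delta x}$ (Theorem \ref{thm:sharp}). This condition is generic when at least two families enter and one leaves at the same end. It holds for subsonic gas dynamics.
\item Under the same condition, arbitrarily small smooth disturbances move a smooth solution of \eqref{eq:pde}--\eqref{eq:bc} a fixed distance from the steady state in the maximum norm (Corollary \ref{cor:fail}). Thus $\sup|b|$ alone does not even control the amplitude of the solution. This follows from Theorem \ref{thm:lift}, which shows that the boundary values can be made to follow paths tangent to the incoming eigenvectors.
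\end{enumerate}

The closest earlier work on the negative side concerns the resonant interaction of three waves \cite{MR}. Joly, M\'etivier and Rauch \cite{JMR} used it to obtain arbitrarily large amplification of small periodic solutions for certain $3\times3$ systems. Young \cite{Young} and Jenssen \cite{Jenssen} constructed special systems with growing or exploding solutions. These results concern the Cauchy problem. The mechanism used here takes place at the boundary, needs a single non-zero interaction coefficient, and applies to the Euler equations. It also differs from the growth of total variation in the Godunov scheme found in \cite{BJB}, which is caused by shocks. We borrow three classical ideas: small loops move a control system along a Lie bracket \cite{Coron}; gradients can be bounded by Bernstein's method; and a nonlinear scheme converges to a smooth solution if its first variation is stable \cite{Strang}.

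Section \ref{sec:cont} treats the differential equation and Section \ref{sec:disc} the scheme. Section \ref{sec:appl} contains an explicit $3\times3$ example, the Euler equations and the Saint-Venant equations. Section \ref{sec:concl} concludes.

\section{Preliminaries and analytical results}\label{sec:cont}

Throughout, $|\cdot|$ is the maximum norm of a vector, $\mathbf e_1,\dots,\mathbf e_k$ is the standard basis, and $\mathcal U\subset\R^k$ is an open set containing $0$. We assume the following.
\begin{enumerate}
\item[\textbf{A1.}] $A$ and $S$ are smooth on $\mathcal U\times[0,l]$, $G$ is smooth on $\R^k$, $S(0,x)=0$ and $G(0)=0$.
\item[\textbf{A2.}] There is a smooth invertible matrix $L(W,x)$ with $L(0,x)=I$ and $LAL^{-1}=\mathrm{diag}\{\lambda_1,\dots,\lambda_k\}$, where $\lambda_i>0$ for $i\le m$ and $\lambda_i<0$ for $i>m$.
\end{enumerate}
The rows of $L$ are denoted by $\ell_i$ and the columns of $L^{-1}$ by $r_i$. The negative results use one more condition.
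\begin{enumerate}
\item[\textbf{N.}] There are indices $\alpha,\beta\le m<i$ such that, at $(W,x)=(0,0)$,
\[
\Omega:=\partial_{W_\alpha}\ell_{i\beta}-\partial_{W_\beta}\ell_{i\alpha}=-\ell_i\,[r_\alpha,r_\beta]\neq0 .
\]
\end{enumerate}

\begin{Rk}
Condition \textbf{N} does not involve $G$ or $S$, and it is independent of the choice of state variables. Differentiating $\ell_iA=\lambda_i\ell_i$ gives
\[
\Omega=\frac{\partial_{W_\alpha}A_{i\beta}}{\lambda_i-\lambda_\beta}-\frac{\partial_{W_\beta}A_{i\alpha}}{\lambda_i-\lambda_\alpha}.
\]
Hence \textbf{N} is generic if $2\le m<k$. The end $x=l$ is covered by reflection.
\end{Rk}

For a pair $Z=(U,V)\in\mathcal U\times\mathcal U$, put $B(Z)=(U^+,V^-)-G(V^+,U^-)$. Then \eqref{eq:bc} reads $B(W(0,t),W(l,t))=b(t)$. Define a $2k\times2k$ matrix $Q(Z)$ by
\[
Q(Z)\dot Z=\Big(B'(Z)\dot Z,\ \big(\ell_i(V,l)\dot V\big)_{i\le m},\ \big(\ell_i(U,0)\dot U\big)_{i>m}\Big).
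\]
The last $k$ entries are the outgoing characteristic components of $\dot Z$.

\begin{Def}[Lift]
A pair $Z$ is regular if $Q(Z)$ is invertible. Let $\bar b:[0,1]\to\R^k$ be a smooth path which vanishes near $0$. A lift of $\bar b$ is a path of regular pairs which solves
\begin{equation}\label{eq:lift}
Q(\bar Z)\bar Z'=(\bar b',0),\qquad \bar Z(0)=0 .
\end{equation}
\end{Def}

Regularity means that \eqref{eq:bc} determines the incoming waves from the outgoing ones. The pair $Z=0$ is regular, and
\begin{equation}\label{eq:Q0}
Q(0)^{-1}(\mathbf e_j,0)=(\mathbf e_j,0),\qquad j\le m .
\end{equation}

We use the classical existence theorem \cite{LiYu} in the following form. If $W_0=0$ and $b$ is smooth and vanishes near $t=0$, then \eqref{eq:pde}--\eqref{eq:bc} has a unique local smooth solution. It can be continued as long as its values stay in a compact subset of $\mathcal U$, its trace $Z(t)=(W(0,t),W(l,t))$ stays in a compact set of regular pairs, and its first derivatives stay bounded. (The conditions \eqref{eq:bc} become local when $W(l-x,t)$ is added as a second unknown.)

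The first lemma says that $b'$ may grow like a small multiple of $(\delta-t)^{-1}$ without causing a shock before time $\delta$.

\begin{Lem}\label{lem:apriori}
Let $\mathcal K\subset\mathcal U$ be compact, let $\mathcal Z$ be a compact set of regular pairs, and let $R>0$. Put $\bar\lambda=\max_i\max_{\mathcal K\times[0,l]}|\lambda_i|$ and
\[
\varrho(x,t)=\delta-t+\frac{\min\{x,l-x\}}{2\bar\lambda}.
\]
There are $\delta_0,C>0$ with the following property. Let $T<\delta\le\delta_0$, and let $W$ be a smooth solution on $[0,l]\times[0,T]$ with $W_0=0$, values in $\mathcal K$, trace in $\mathcal Z$ and $|b'(t)|\le R\delta/(\delta-t)$. Set $p=L\,\partial_tW$. Then
\begin{itemize}
\item[a)] $W=0$ where $\varrho\ge\delta$, and $|\partial_tW|+|\partial_xW|\le C\delta/\varrho$ everywhere;
\item[b)] along any arc of an $i$-characteristic which ends at $(x,t)$, the component $p_i$ changes by at most $C\delta^2/\varrho(x,t)$;
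\item[c)] $Q(Z)\dot Z=(b',p_{\rm out})$ with $|p_{\rm out}(t)|\le C\delta^2/(\delta-t)$.
\end{itemize}
\end{Lem}

\begin{proof}
Differentiate \eqref{eq:pde} in $t$ and use $\partial_xW=-A^{-1}(\partial_tW+S)$. This gives
\begin{equation}\label{eq:riccati}
|(\partial_t+\lambda_i\partial_x)p_i|\le C_1(|p|^2+|p|),\qquad p(\cdot,0)=0 .
\end{equation}
Along every characteristic, $d\varrho/dt\le-1/2$. Backward characteristics from the set $\{\varrho\ge\delta\}$ therefore stay in it and reach $t=0$. By Gronwall's lemma $p=0$ on this set, and so $W=0$ there.

Let $P(t)$ be the maximum of $\varrho|p|$ on $[0,l]\times[0,t]$. Since $\varrho\le\delta$ on the support of $p$, the right side of \eqref{eq:riccati} is at most $C_1(P^2+\delta P)\varrho^{-2}$. Its integral over an arc which ends at $(x,t)$ is at most
\begin{equation}\label{eq:increment}
2C_1(P^2+\delta P)/\varrho(x,t).
\end{equation}
If $\bar\lambda\delta<l$, a characteristic which leaves the interval before time $T$ started at $t=0$. Hence the vector $p_{\rm out}$ of outgoing components of $p$ at the two ends is bounded by \eqref{eq:increment}. Differentiating \eqref{eq:bc} gives $Q(Z)\dot Z=(b',p_{\rm out})$, which bounds all of $p$ at the ends. Following the characteristics into the interior, where $\varrho$ decreases along them, we obtain
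\[
P\le C_2(R\delta+P^2+\delta P).
\]
As $P$ is continuous and $P(0)=0$, it follows that $P\le2C_2R\delta$ for small $\delta$. This proves b), c) and the bound for $\partial_tW$. The bound for $\partial_xW$ follows because $\delta/\varrho\ge1$ wherever $W\ne0$.
\end{proof}

\begin{Thm}[Realisation of lifts]\label{thm:lift}
Assume \textbf{A1--A2}, and let $\bar b$ have a lift $\bar Z$ on $[0,1]$. Put
\[
s(t)=\delta\log\frac{\delta}{\delta-t},\qquad T=\delta(1-e^{-1/\delta}),\qquad b(t)=\bar b(s(t)).
\]
For all small $\delta>0$, the problem \eqref{eq:pde}--\eqref{eq:bc} with $W_0=0$ has a smooth solution on $[0,l]\times[0,T]$, and
\[
\big|(W(0,t),W(l,t))-\bar Z(s(t))\big|\le C\delta,\qquad 0\le t\le T,
\]
where $C$ does not depend on $\delta$.
\end{Thm}

\begin{proof}
Let $\mathcal Z$ be a compact neighbourhood of the range of $\bar Z$ which consists of regular pairs. Let $\mathcal K\subset\mathcal U$ be a compact neighbourhood of its two projections. Since $s'=\delta/(\delta-t)$, Lemma \ref{lem:apriori} applies with $R=1+\max|\bar b'|$ as long as the solution and its trace stay in $\mathcal K$ and $\mathcal Z$.

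By part c), the trace satisfies $Q(Z)\,dZ/ds=(\bar b',O(\delta))$ for $s\le1$. Comparison with \eqref{eq:lift} and Gronwall's lemma give $|Z-\bar Z|\le C\delta$. A point with $\varrho<\delta$ is joined to an earlier boundary point by a segment of length at most $C\varrho$ on which $\varrho$ is constant. By part a), $W$ varies by at most $C\delta$ on this segment. At all other points $W=0$.

For small $\delta$, the solution and its trace thus stay in the interiors of $\mathcal K$ and $\mathcal Z$. The first derivatives are bounded by $Ce^{1/\delta}$. Hence the solution continues to time $T$.
\end{proof}

Any ISS estimate in the maximum norm in terms of $\sup|b|$ implies that solutions with $W_0=0$ are uniformly small when $\sup|b|$ is small. The next result excludes this.

\begin{Cc}[Failure of ISS]\label{cor:fail}
Assume \textbf{A1--A2} and \textbf{N}. For every sufficiently small $\rho>0$ and every $\eps>0$, there are a time $T\le\eps$, a smooth disturbance with $|b|\le\eps$, and a smooth solution on $[0,l]\times[0,T]$ with $W_0=0$ and $\max|W|=\rho$.
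\end{Cc}

\begin{proof}
Put $X_j=Q^{-1}(\mathbf e_j,0)$, so that \eqref{eq:lift} reads $\bar Z'=\sum_j\bar b_j'X_j(\bar Z)$. The one-form $\ell_i(U,0)\,dU$ annihilates every $X_j$. By \eqref{eq:Q0}, the $U_i$-component of $[X_\alpha,X_\beta]$ at $Z=0$ is therefore $-\Omega$. Take $\rho$ so small that all pairs with $|Z|\le3\rho$ are regular, and that this component differs from $-\Omega$ by at most $|\Omega|/2$ there.

We may assume that $\eps$ is small. Let $\bar b$ run repeatedly around the square with vertices $0$, $\eps\mathbf e_\alpha$, $\eps(\mathbf e_\alpha+\mathbf e_\beta)$, $\eps\mathbf e_\beta$, pausing at the vertices so as to be smooth. One turn changes $\bar Z$ by $\eps^2[X_\alpha,X_\beta]+O(\eps^3)$. It therefore changes $U_i$ by at least $|\Omega|\eps^2/4$, always in the same direction. After finitely many turns, $|\bar Z|$ reaches $2\rho$. Stop the path there, apply Theorem \ref{thm:lift} with a small $\delta\le\eps$, and stop the solution when $\max_x|W|$ first equals $\rho$.
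\end{proof}

These solutions have very large derivatives. To locate the threshold for the scheme we need amplification with a bounded gradient.

\begin{Prop}\label{prop:amp}
Assume \textbf{A1--A2} and \textbf{N}. For every $\Gamma\ge1$ there is a constant $D$ with the following property. For all small $\eps>0$ there are a smooth disturbance with $|b|\le\eps$ and a smooth solution with $W_0=0$, on a time interval of length at most $1$, such that
\[
\max|W|=\Gamma\eps,\qquad|\partial W|\le D,\qquad|\partial^2W|\le D/\eps .
\]
Here $\partial$ and $\partial^2$ stand for all first and second derivatives in $(x,t)$.
\end{Prop}

\begin{proof}
We shall fix a small $\delta=\delta(\Gamma)$ and then take $\eps$ small, with $\Gamma\eps\le\delta$. The constants $C$ and those in $O(\cdot)$ do not depend on $\Gamma$, $\delta$ or $\eps$.

\emph{Step 1: the disturbance.} Put $\tau=\delta-t$ and $\theta_j(x)=\int_0^x|\lambda_j(0,x')|^{-1}dx'$. The curve $\theta_i(x)=\tau$ is an outgoing characteristic of the linearised system. For $j\in\{\alpha,\beta\}$, the linearised $j$-characteristic which meets this curve at time $\delta-\tau$ leaves $x=0$ at time $\delta-\psi_j(\tau)$, where
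\[
\psi_j(\tau)=\tau+\theta_j(\theta_i^{-1}(\tau)),\qquad\psi_j(0)=0,\qquad1\le\psi_j'\le C .
\]
Choose $c_1>0$ with $\psi_j(2c_1\delta)\le\delta/2$ for all small $\delta$. Choose a smooth function $0\le\chi\le1$ which equals $1$ on $[0,c_1]$ and $0$ on $[2c_1,\infty)$. Define
\[
\varphi(\tau)=\frac\delta\eps\log\frac\delta\tau,\qquad
a(\tau)=\eps\chi(\tau/\delta)\big(\cos\varphi\;\mathbf e_\alpha+\sin\varphi\;\mathbf e_\beta\big).
\]
Let $b_j(\delta-\psi_j(\tau))=a_j(\tau)$ for $j\in\{\alpha,\beta\}$, and let the other components of $b$ vanish. Then $b=0$ for $t\le\delta/2$, and
\begin{equation}\label{eq:bbounds}
|b|\le\eps,\qquad|b'|\le\frac{C\delta}{\delta-t},\qquad|b''|\le\frac{C\delta^2}{\eps(\delta-t)^2}.
\end{equation}
Set $\tau_0=c_1\delta\exp(-20\Gamma/(|\Omega|\delta))$ and $T=\delta-\tau_0$. These do not depend on $\eps$.

\emph{Step 2: the derivatives.} Apply Lemma \ref{lem:apriori} with fixed small balls $\mathcal K$ and $\mathcal Z$. As long as $t\le T$ and $|W|\le\Gamma\eps$, the solution exists and $|\partial W|\le C\delta/\tau_0$.

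Put $q=L\,\partial_t^2W$. Differentiating \eqref{eq:pde} twice gives $|(\partial_t+\lambda_j\partial_x)q_j|\le D'(|q|+1)$, with $D'$ independent of $\eps$. Differentiating \eqref{eq:bc} twice gives $|q|\le D'(|b''|+|q_{\rm out}|+1)$ at both ends. Outgoing characteristics start at $t=0$, where $q=0$. Hence
\[
\max_x|q(x,t)|\le D''\Big(\eps^{-1}+\int_0^t\max_x|q(x,t')|\,dt'\Big).
\]
Gronwall's lemma and \eqref{eq:pde} yield $|\partial^2W|\le D/\eps$.

It remains to show that $|W|$ reaches $\Gamma\eps$ by time $T$, since we can then stop the solution at the first such time. Suppose that it does not.

\emph{Step 3: the solution on one outgoing characteristic.} Let $(X(\tau),\delta-\tau)$, $\tau_0\le\tau\le c_1\delta$, be the $i$-characteristic of $W$ with $\theta_i(X(\tau_0))=\tau_0$. Put $y(\tau)=W(X(\tau),\delta-\tau)$. The speeds differ from the linearised ones by $O(\Gamma\eps)$, so $\theta_i(X(\tau))=\tau+O(\Gamma\eps\tau)$. For the same reason, for $j\in\{\alpha,\beta\}$, the $j$-characteristic through this point leaves $x=0$ at time $\delta-\psi_j(\tau)+O(\Gamma\eps\tau)$.

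By Lemma \ref{lem:apriori} c) and \eqref{eq:Q0}, we have $p_j(0,t)=b_j'(t)+O(\delta^2/(\delta-t))$ for all $j\le m$. Lemma \ref{lem:apriori} b) and the bound for $b''$ in \eqref{eq:bbounds} then give
\[
p_j(X(\tau),\delta-\tau)=b_j'(\delta-\psi_j(\tau))+O(\Gamma\delta^2/\tau),\qquad j\in\{\alpha,\beta\}.
\]
Every other component of $p$ is $O(\delta^2/\tau)$ at this point. Indeed, its characteristic starts either at $t=0$, or at $x=0$ where $b_j=0$. Now
\[
y'=-(\partial_t+\lambda_i\partial_x)W=-\sum_j\Big(1-\frac{\lambda_i}{\lambda_j}\Big)p_jr_j+\lambda_iA^{-1}S .
\]
Here $S=O(\Gamma\eps)$ and $r_j=\mathbf e_j+O(\Gamma\eps)$. For $j\in\{\alpha,\beta\}$ we also have $1-\lambda_i/\lambda_j=\psi_j'(\tau)+O(\Gamma\eps)$. Thus $y'=a'+O(\Gamma\delta^2/\tau)$. Since $|d\tau/d\varphi|=\eps\tau/\delta$, this means
\begin{equation}\label{eq:circle}
\frac{dy}{d\varphi}=\eps\big(-\sin\varphi\;\mathbf e_\alpha+\cos\varphi\;\mathbf e_\beta\big)+O(\Gamma\delta\eps).
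\end{equation}

\emph{Step 4: the drift.} Along the characteristic, $\ell_i(y,X)\,y'=\ell_iS=O(\Gamma\eps)$. Let $\Xi$ be the matrix with entries $\Xi_{jj'}=\partial_{W_j}\ell_{ij'}(0,0)$. Since $L(0,x)=I$ and $X=O(\delta)$,
\[
\ell_i(y,X)=\mathbf e_i^\top+y^\top\Xi+O(\Gamma\delta\eps).
\]
Consequently,
\[
\frac{dy_i}{d\varphi}=-y^\top\Xi\,\frac{dy}{d\varphi}+O(\Gamma^2\delta\eps^2)+O\Big(\Gamma\eps\Big|\frac{d\tau}{d\varphi}\Big|\Big).
\]
On one period of $\varphi$, \eqref{eq:circle} gives $y=y_*+\eps(\cos\varphi\,\mathbf e_\alpha+\sin\varphi\,\mathbf e_\beta)+O(\Gamma\delta\eps)$, with a constant vector $|y_*|\le2\Gamma\eps$. The integral of $y^\top\Xi\,dy$ over the period is therefore $\pi\Omega\eps^2+O(\Gamma^2\delta\eps^2)$. Over $N$ periods, $y_i$ changes by at least
\[
N\eps^2\big(\pi|\Omega|-C\Gamma^2\delta\big)-C\Gamma\delta\eps .
\]
Fix $\delta$ with $C\Gamma^2\delta\le\min\{|\Omega|,1\}$, and take $N=\lceil2\Gamma/(|\Omega|\eps)\rceil$. The range of $\varphi$ on $[\tau_0,c_1\delta]$ has length $20\Gamma/(|\Omega|\eps)$, so it contains $N$ periods when $\eps$ is small. Then $y_i$ changes by at least $3\Gamma\eps$, which contradicts $|W|\le\Gamma\eps$.
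\end{proof}

\section{Numerical discretisation and the threshold for stabilisation}\label{sec:disc}

Let $h=\Delta x=l/J$ and $\Delta t=\nu h$ with $\nu$ fixed. Put $t^n=n\Delta t$ and $x_j=(j+\frac12)h$. Write $A=A^+-A^-$, where $A^\pm=L^{-1}\mathrm{diag}\{\max(\pm\lambda_i,0)\}L$. For $j=0,\dots,J-1$, the upwind splitting scheme is
\begin{subequations}\label{eq:scheme}
\begin{align}
\widetilde W_j^n&=W_j^n-\nu\mathcal A_j^+(W_{j-1}^n,W_j^n)(W_j^n-W_{j-1}^n)+\nu\mathcal A_j^-(W_j^n,W_{j+1}^n)(W_{j+1}^n-W_j^n),\\
W_j^{n+1}&=\widetilde W_j^n-\Delta t\,S(\widetilde W_j^n,x_j).
\end{align}
With $W^n_{\rm out}=(W_{J-1}^{+,n},W_0^{-,n})$, the ghost values are
\begin{equation}
(W_{-1}^{+,n},W_J^{-,n})=G(W^n_{\rm out})+b^n,\qquad(W_J^{+,n},W_{-1}^{-,n})=W^n_{\rm out}.
\end{equation}
\end{subequations}
We make two further assumptions.
\begin{enumerate}
\item[\textbf{A3.}] The strict CFL condition $\nu\max_{i,x}|\lambda_i(0,x)|<1$ holds.
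\item[\textbf{A4.}] For $U,V$ in a fixed neighbourhood of $0$, we have $|\mathcal A_j^\pm(U,V)-A^\pm(U,x_j^\pm)|\le C|U-V|$. Here $C$ is independent of $j$ and $h$, and the points $x_j^\pm\in[0,l]$ satisfy $|x_j^\pm-x_j|\le h$.
\end{enumerate}
Assumption \textbf{A4} covers the choice $\mathcal A_j^\pm=A^\pm(W_j^n,x_j)$. If $A=F'(W)$, it also covers every conservative scheme with numerical flux $F(U)-A^-(U)(V-U)+O(|V-U|^2)$, such as Roe's scheme.

The \emph{linearised scheme} is obtained by replacing $\mathcal A_j^\pm$, $S$ and $G$ by the matrices $A^\pm(0,x_j^\pm)$, $\Pi=\partial_WS(0,\cdot)$ and $K=G'(0)$. It is a scheme of the type analysed in \cite{WB}. We write $\|W^n\|=\max_{0\le j<J}|W_j^n|$, and $\|W^n\|_*$ for the maximum over $-1\le j\le J$. We also write $\|b\|=\sup_n|b^n|$.

\begin{Def}[Discrete ISS with a given tolerance]\label{def:iss}
The scheme \eqref{eq:scheme} is ISS with tolerance $\eps(h)>0$ if there are $C,\eta>0$ such that, for all small $h$ and all data with $\|W^0\|+\|b\|\le\eps(h)$, the solution is defined for all $n$ and
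\begin{equation}\label{eq:iss}
\|W^n\|\le Ce^{-\eta t^n}\|W^0\|+C\max_{q\le n}|b^q| .
\end{equation}
\end{Def}

The corresponding linear property is the following.
\begin{enumerate}
\item[\textbf{L.}] There are $C_0,\eta_0>0$ such that, for all small $h$, the solutions of the linearised scheme with $b=0$ satisfy $\|V^n\|\le C_0e^{-\eta_0t^n}\|V^0\|$.
\end{enumerate}

\begin{Rk}\label{rk:L}
Condition \textbf{L} can be checked with a weighted maximum norm, as is done for the differential equation in \cite{BCH}. Suppose that positive $C^1$ functions $\phi_i$ satisfy, componentwise,
\[
\lambda_i(0,x)\phi_i'+\Pi_{ii}\phi_i>\sum_{i'\ne i}|\Pi_{ii'}|\phi_{i'},\qquad
\begin{bmatrix}\phi^+(0)\\ \phi^-(l)\end{bmatrix}>\big(|K_{ii'}|\big)\begin{bmatrix}\phi^+(l)\\ \phi^-(0)\end{bmatrix}.
\]
Put $\mathcal L^n=\max_{i,j}|V_{i,j}^n|/\phi_i(x_j)$. For small $h$, the second inequality extends this weighted bound to the incoming ghost values. Monotonicity of the upwind step, Taylor's formula and the first inequality then give $\mathcal L^{n+1}\le(1-\eta_0\Delta t)\mathcal L^n$. In particular, \textbf{L} holds if $\Pi=0$ and the matrix $(|K_{ii'}|)$ has spectral radius less than one.
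\end{Rk}

The main theorems rest on three lemmas. The first one measures the numerical viscosity.

\begin{Lem}\label{lem:smooth}
Let $0<c_*\le c_j^n\le1-c_*$ and $|c_j^n-c_{j-1}^n|\le C_*h$ for $j\in\mathbb Z$. If $u_j^{n+1}=(\T^nu^n)_j:=(1-c_j^n)u_j^n+c_j^nu_{j-1}^n$, then
\[
\sup_j|u_j^n-u_{j-1}^n|\le\frac{C}{\sqrt{n+1}}\sup_j|u_j^0|,\qquad0\le n\le J,
\]
where $C$ depends only on $c_*$, $C_*$ and $l$.
\end{Lem}

\begin{proof}
Assume $|u^0|\le1$, so that $|u^n|\le1$. Put $v_j=u_j-u_{j-1}$ and $y_j=u_j^2+u_{j-1}^2$. We have $v_j^{n+1}=(1-c_j^n)v_j^n+c_{j-1}^nv_{j-1}^n$. By convexity,
\[
(v^{n+1})^2\le(1+C_1h)\,\T^n\big((v^n)^2\big).
\]
Next, $(u_j^{n+1})^2=\T^n((u^n)^2)_j-c_j^n(1-c_j^n)(v_j^n)^2$. Add this identity for $j$ and $j-1$. Since $\T^n(v^2)_j\le v_j^2+v_{j-1}^2$, we get
\[
y^{n+1}\le\T^ny^n+C_*h-c_*^2\,\T^n\big((v^n)^2\big).
\]
Let $a=c_*^2/(1+C_1l)$ and $z^n=y^n+an(v^n)^2$. The two inequalities give $z^{n+1}\le\T^nz^n+C_*h$ for $n<J$. Hence $an(v^n)^2\le2+C_*l$.
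\end{proof}

From now on, $\T^n$ acts on grid functions with values in $\R^k$. Each component has its own coefficients $c_{i,j}^n$, with the bounds of Lemma \ref{lem:smooth}. For $i>m$, the neighbour $j-1$ is replaced by $j+1$. For $0\le j<J$, put
\[
[e]_j^n=\max\{|e_j^n-e_{j-1}^n|,|e_{j+1}^n-e_j^n|\},\qquad d_j^n=\min\{n+1,\ j+1,\ J-j\}.
\]
Given $\sigma\ge0$, we consider the relations
\begin{align}
e_j^{n+1}&=(\T^ne^n)_j+f_j^n,\qquad0\le j<J,\label{eq:H1}\\
\max\{|e_{-1}^n|,|e_J^n|\}&\le C_*|e_{\rm out}^n|+\tfrac12\|e^n\|+\sigma,\label{eq:H2}\\
|f_j^n|&\le C_*\|e^n\|_*\big(h+[e]_j^n\big)+\sigma h.\label{eq:H3}
\end{align}
In the next three statements, the constants depend only on $c_*$, $C_*$, $l$, $\nu$ and, where it occurs, a fixed time $T_*$.

\begin{Lem}\label{lem:grad}
There are $c,C>0$ such that, if \eqref{eq:H1} and \eqref{eq:H3} hold for $n<N$ and $E:=\max_{n\le N}\|e^n\|_*\le c\sqrt h$, then
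\[
[e]_j^n\le C(E+\sigma)(d_j^n)^{-1/2},\qquad n\le N .
\]
\end{Lem}

\begin{proof}
Let $Y$ be the maximum of $(d_j^n)^{1/2}[e]_j^n$ over $j$ and $n\le N$. Fix $(j,n)$ and write $d=d_j^n$. If $d\le8$, then $\sqrt d\,[e]_j^n\le6E$.

Otherwise put $s=\lfloor d/4\rfloor$. The three values which enter $[e]_j^n$ are determined by $e_{j'}^{n-s}$ and $f_{j'}^q$ with $|j'-j|\le s+1$ and $n-s\le q<n$. All these cells are interior cells, and they satisfy $d_{j'}^q\ge d/2$. Extend the coefficients constantly beyond the grid, and set the data equal to zero outside these cells. Duhamel's formula and Lemma \ref{lem:smooth} give
\[
[e]_j^n\le Cs^{-1/2}E+Cs^{1/2}\big(Eh+EYd^{-1/2}+\sigma h\big).
\]
Multiply by $\sqrt d$ and use $d\le l/h$. We obtain $Y\le C(E+\sigma)+CEh^{-1/2}Y$. The last term is absorbed if $c$ is small.
\end{proof}

\begin{Lem}\label{lem:lin}
Let $t^N\le T_*$. Assume \eqref{eq:H2} for $n\le N$, and assume \eqref{eq:H1} for $n<N$ with
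\[
|f_j^n|\le C_*h\|e^n\|_*+\sigma\,(h/d_j^n)^{1/2}.
\]
Then $\|e^n\|_*\le C(\|e^0\|+\sigma)$ for $n\le N$.
\end{Lem}

\begin{proof}
Restarting at a later step can only decrease $d_j^n$. It is therefore enough to treat $N\le J-1$ and to repeat the estimate a bounded number of times.

Put $g_j=(j+1)^{-1/2}+(J-j)^{-1/2}$ and
\[
\Phi_j^n=\sum_{q=1}^nq^{-1/2}+c_*^{-1}\sum_{j'=0}^jg_{j'} .
\]
Then $0\le\sqrt h\,\Phi\le C$. For a component $i\le m$, we have $\Phi_j^{n+1}-(\T^n\Phi^n)_j\ge(d_j^n)^{-1/2}$. The other components are treated by reflection. Let
\[
R^n=\|e^0\|+C_*h\sum_{q<n}\|e^q\|_*+C\sigma,
\]
and let $\gamma^n$ be the largest modulus of a ghost value up to step $n$. Monotonicity of $\T^n$ gives $\|e^n\|\le R^n+\gamma^n$. An incoming ghost value needs $J$ steps to reach the opposite end, so the same comparison gives $|e_{\rm out}^n|\le R^n$. By \eqref{eq:H2},
\[
\gamma^n\le C_*R^n+\tfrac12(R^n+\gamma^n)+\sigma .
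\]
Thus $\|e^n\|_*\le CR^n$, and the discrete Gronwall lemma finishes the proof.
\end{proof}

\begin{Prop}\label{prop:finite}
There are $c,C>0$ such that \eqref{eq:H1}--\eqref{eq:H3} and $a:=\|e^0\|+\sigma\le c\sqrt h$ imply
\[
\|e^n\|_*\le Ca,\qquad[e]_j^n\le Ca\,(d_j^n)^{-1/2},\qquad t^n\le T_* .
\]
For small $h$, it suffices that \eqref{eq:H1}--\eqref{eq:H3} hold as long as $\|e^n\|$ is below a fixed positive number.
\end{Prop}

\begin{proof}
Suppose that $\|e^q\|_*\le C_1a$ for $q\le n$. For $n=0$ this follows from \eqref{eq:H2} if $C_1\ge C_*+1$. If $C_1c$ is small, Lemma \ref{lem:grad} and \eqref{eq:H3} give, for $q\le n$,
\[
|f_j^q|\le C_*h\|e^q\|_*+C\big(\sigma+C_1^2a^2h^{-1/2}\big)(h/d_j^q)^{1/2}.
\]
Also $\|e^{n+1}\|=O(\sqrt h)$ by \eqref{eq:H1} and \eqref{eq:H3}, so \eqref{eq:H2} is available at step $n+1$. Lemma \ref{lem:lin} yields $\|e^{n+1}\|_*\le C_2(1+C_1^2c)a$, with $C_2$ independent of $C_1$. Choose $C_1\ge2C_2$ and then $c\le C_1^{-2}$. This closes the induction. The bound for $[e]_j^n$ follows from Lemma \ref{lem:grad}.
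\end{proof}

\begin{Thm}[Stability]\label{thm:iss}
Assume \textbf{A1--A4}. The scheme \eqref{eq:scheme} is ISS with tolerance $c\sqrt{\Delta x}$ for some $c>0$ if and only if \textbf{L} holds. In that case any rate $\eta\in(0,\eta_0)$ can be used in \eqref{eq:iss}, with $c$ and $C$ depending on $\eta$.
\end{Thm}

\begin{proof}
For fixed $h$ and $b=0$, one step of \eqref{eq:scheme} equals one step of the linearised scheme up to $O(\|W^n\|^2)$. Apply \eqref{eq:iss} to the data $\mu V^0$, divide by $\mu$ and let $\mu\to0$. This gives \textbf{L}.

Conversely, assume \textbf{L}. Choose $T_1$ such that $C_0e^{-\eta_0T_1}\le\vartheta/2$, where $\vartheta=e^{-\eta(T_1+1)}$, and put $T_*=T_1+1$. Let $\T$ be the transport step of the linearised scheme. By \textbf{A3}, its coefficients satisfy the bounds of Lemma \ref{lem:smooth}. By \textbf{A4},
\[
|\widetilde W_j^n-(\T W^n)_j|\le C\|W^n\|_*[W]_j^n .
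\]
Hence $e=W$ satisfies \eqref{eq:H1}--\eqref{eq:H3} with $\sigma=\|b\|$. If $a=\|W^0\|+\|b\|\le c\sqrt h$ with $c\le1$ small, Proposition \ref{prop:finite} gives $\|W^n\|_*\le Ca$ and $[W]_j^n\le Ca(d_j^n)^{-1/2}$ for $t^n\le T_*$.

Let $V$ solve the linearised scheme with $V^0=W^0$ and no disturbance. The difference $e=W-V$ satisfies $\|e^0\|=0$ and \eqref{eq:H1}, with
\[
|f_j^n|\le Ch\|e^n\|_*+Ca^2(d_j^n)^{-1/2},\qquad
\max\{|e^n_{-1}|,|e^n_J|\}\le C|e^n_{\rm out}|+Ca^2+\|b\| .
\]
By Lemma \ref{lem:lin}, $\|e^n\|\le C_1(a^2h^{-1/2}+\|b\|)\le C_1c\|W^0\|+2C_1\|b\|$, where $C_1$ does not depend on $c$. Decrease $c$ so that $C_1c\le\vartheta/2$. For $N=\lceil T_1/\Delta t\rceil$ we obtain
\[
\|W^N\|\le\vartheta\|W^0\|+2C_1\|b\| .
\]
Put $C_2=2C_1/(1-\vartheta)$. If $a\le c\sqrt h/(1+C_2)$, the smallness condition holds again at the steps $N,2N,\dots$, and induction gives
\[
\|W^{qN}\|\le\vartheta^q\|W^0\|+C_2\|b\| .
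\]
Proposition \ref{prop:finite} controls the intermediate steps. Since $W^n$ does not depend on later values of $b$, \eqref{eq:iss} follows.
\end{proof}

Proposition \ref{prop:finite} also shows that the scheme follows Lipschitz solutions whose second derivatives are as large as $c\,h^{-1/2}$.

\begin{Prop}\label{prop:conv}
Assume \textbf{A1--A4}. There is $\rho_0>0$, and for every $D_1$ there are $c,C>0$, such that the following holds for small $h$. Let $\bar W$ be a smooth solution of \eqref{eq:pde}--\eqref{eq:bc} on $[0,l]\times[0,T]$, $T\le1$, with zero initial data and
\[
|\bar W|\le\rho_0,\qquad|\partial\bar W|\le D_1,\qquad|\partial^2\bar W|\le D_2,\qquad1\le D_2\le c\,h^{-1/2}.
\]
Then the solution of \eqref{eq:scheme} with $W^0=0$ and $b^n=b(t^n)$ satisfies $|W_j^n-\bar W(x_j,t^n)|\le CD_2h$ for $t^n\le T$.
\end{Prop}

\begin{proof}
Use the points $y_j=(j+1)l/(J+1)$, $-1\le j\le J$. They include both ends, have spacing $h+O(h^2)$, and satisfy $|y_j-x_j|\le h$. Put $\bar W_j^n=\bar W(y_j,t^n)$, $\bar A_j^\pm=A^\pm(\bar W_j^n,y_j)$ and $E_j^n=W_j^n-\bar W_j^n$.

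As long as $E^n$ is small, \textbf{A4} gives $|\mathcal A_j^\pm-\bar A_j^\pm|\le C(\|E^n\|_*+h)$. Also $[W]_j^n\le[E]_j^n+Ch$. Subtracting the Taylor expansion of $\bar W$ from \eqref{eq:scheme}, we find
\[
E_j^{n+1}=E_j^n-\nu\bar A_j^+(E_j^n-E_{j-1}^n)+\nu\bar A_j^-(E_{j+1}^n-E_j^n)+O\big(\|E^n\|_*(h+[E]_j^n)+D_2h^2\big).
\]
Set $e_j^n=L(\bar W_j^n,y_j)E_j^n$. The matrices $L(\bar W_j^n,y_j)$ change by $O(h)$ between neighbouring cells and between consecutive steps. Hence $e$ satisfies \eqref{eq:H1} and \eqref{eq:H3} with $c_{i,j}^n=\nu|\lambda_i(\bar W_j^n,y_j)|$ and $\sigma=CD_2h$. By \textbf{A3}, these coefficients are admissible if $\rho_0$ is small.

The ghost values of $E^n$ are bounded by $C'|E_{\rm out}^n|+Ch$, and $|L-I|\le C'\rho_0$, where $C'$ does not depend on $D_1$. So \eqref{eq:H2} holds if $\rho_0$ is small. Proposition \ref{prop:finite} with $\|e^0\|=0$ proves the claim.
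\end{proof}

\begin{Thm}[Sharpness]\label{thm:sharp}
Assume \textbf{A1--A4} and \textbf{N}, and let $W^0=0$.
\begin{itemize}
\item[a)] For every $\Gamma\ge1$ there is $M$ such that, for all small $h$, some disturbance with $\|b\|\le M\sqrt h$ gives $\|W^n\|\ge\Gamma M\sqrt h$ at a time $t^n\le1$. Consequently, if the scheme is ISS with tolerance $\eps(\Delta x)$, then $\eps(\Delta x)=O(\sqrt{\Delta x})$.
\item[b)] There is $\rho>0$ such that, for every $\eps>0$ and all $h\le h_0(\eps)$, some disturbance with $\|b\|\le\eps$ gives $\|W^n\|\ge\rho$ at a time $t^n\le1$. Thus a tolerance independent of the mesh is impossible, even if the linear gain in \eqref{eq:iss} is replaced by a mesh-independent nonlinear one.
\end{itemize}
\end{Thm}

\begin{proof}
a) Take the solution $\bar W$ of Proposition \ref{prop:amp} with $2\Gamma$ in place of $\Gamma$ and with $\eps=M\sqrt h$. Then $D_1=D$ does not depend on $M$, and $D_2=D/(M\sqrt h)$. For large $M$ and small $h$, Proposition \ref{prop:conv} applies. At a grid point next to the point where $|\bar W|=2\Gamma\eps$, it gives
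\[
|W_j^n|\ge2\Gamma M\sqrt h-CD\sqrt h/M-Ch\ge\Gamma M\sqrt h,
\]
once $M$ is large enough. If $\Gamma$ exceeds the constant $C$ in \eqref{eq:iss}, this forces $\eps(h)<M\sqrt h$ for all small $h$.

b) Apply Proposition \ref{prop:conv} to the solution of Corollary \ref{cor:fail} with amplitude $2\rho\le\rho_0$. Its derivatives do not depend on $h$.
\end{proof}

\section{Applications and results}\label{sec:appl}

Three examples follow. The first shows that all stability can be lost at the threshold. The other two are physical models.

\subsection{A $3\times3$ system with unbounded numerical solutions}

On $[0,1]$, consider the strictly hyperbolic system
\begin{equation}\label{eq:ex}
\begin{gathered}
\partial_tu+3\partial_xu=0,\qquad\partial_tv+6\partial_xv=0,\qquad\partial_tw+2\partial_xw=v\,\partial_xu,\\
u(0,t)=b_1(t),\qquad v(0,t)=w(1,t),\qquad w(0,t)=0 .
\end{gathered}
\end{equation}
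Take $\mathcal A_j^+=A(W_j^n)$, $\mathcal A_j^-=0$ and $\nu<1/6$. The matrix $K$ has a single non-zero entry, which is off the diagonal. By Remark \ref{rk:L} and Theorem \ref{thm:iss}, the scheme is ISS with tolerance $c\sqrt h$. The speeds are chosen so that a wave in $u$ parametrically amplifies waves of half its frequency.

\begin{Prop}\label{prop:ex}
There is $M$ such that, for all small $h$, the scheme for \eqref{eq:ex} has a solution with $\|W^0\|+\|b\|\le M\sqrt h$ which is unbounded in every norm, including the discrete $L^2$-norm.
\end{Prop}

\begin{proof}
Number the cells $1,\dots,J$, with ghost cell $0$. Put $(c_1,c_2,c_3)=\nu(3,6,2)$ and $\kappa_q(\zeta)=c_q/(\zeta-1+c_q)$. Then $\zeta^n\kappa_q(\zeta)^j$ solves the upwind scheme with Courant number $c_q$. Let $N=\lfloor\sqrt J\rfloor$, $\xi=e^{2\pi\mathrm i/N}$ and $\zeta_p=e^{\Delta t}\xi^p$ for $p\in\mathbb Z/N\mathbb Z$. Set
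\[
u_j^n=\mu\sum_\pm\xi^{\pm2n}\kappa_1(\xi^{\pm2})^j,\qquad v_j^n=\sum_pa_p\,\zeta_p^n\,\kappa_2(\zeta_p)^j .
\]
For $\mu>0$, the function $u$ is real and $|u|\le2\mu$. Solve the third equation with $w_0^n=0$, one time factor $\zeta_p^n$ at a time. The condition $v_0^n=w_J^n$ becomes $a=\mu\sqrt J\,\mathcal Ra$, where the only non-zero entries of $\mathcal R$ are
\[
\mathcal R_{p\pm2,p}=\frac{\nu\sqrt J(1-\xi^{\pm2})}{c_1c_3}\,m_p^\pm,\qquad
m_p^\pm=\frac1J\sum_{j=1}^J\kappa_3(\zeta_{p\pm2})^{J+1-j}\big(\kappa_1(\xi^{\pm2})\kappa_2(\zeta_p)\big)^j .
\]
The modulus of the factor in front of $m_p^\pm$ has a positive limit as $J\to\infty$.

For $z\ge1$ we have $|ze^{\mathrm i\theta}-1+c_q|^2\ge c_q^2+2(1-c_q)(1-\cos\theta)$. Hence $|m_p^\pm|\le e^{-c(|p|-2)^2}$ for $2\le|p|\le N/2$. For fixed $p$, Taylor's formula gives
\[
\log\kappa_q(\zeta_p)=-\frac{2\pi\mathrm ip}{c_qN}+\frac{\gamma_{q,p}+o(1)}J,\qquad\gamma_{q,p}\in\R,
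\]
and likewise for $\kappa_1(\xi^{\pm2})$. The ratio of the geometric sum $m_p^\pm$ is therefore
\[
\exp\Big(\frac{2\pi\mathrm i\,(p\pm1)}{3\nu N}+\frac{\gamma_p^\pm+o(1)}J\Big),\qquad\gamma_p^\pm\in\R .
\]
If $p\pm1\ne0$, then $m_p^\pm=O(N/J)\to0$. If $p\pm1=0$, then $|m_p^\pm|$ has a positive limit.

It follows that the modulus of $\mathcal R_{1,-1}=\overline{\mathcal R_{-1,1}}$ tends to some $\omega>0$, while all other entries tend to zero uniformly. Each row and column has only two non-zero entries. So $\mathcal R$ differs by $o(1)$, in the spectral norm, from a Hermitian matrix of rank two with eigenvalues $\pm\omega$. For large $J$ it has exactly one eigenvalue $\omega_J$ in the disc $|z-\omega|<\omega/2$, and this eigenvalue is simple.

The matrix $\mathcal R$ commutes with the conjugation $(a_p)\mapsto(\overline{a_{-p}})$. Hence $\omega_J$ is real and has an eigenvector $a$ which is fixed by this conjugation. With $\mu=\sqrt h/\omega_J$ we obtain a real solution of the scheme, with $b_1^n=u_0^n$. Its part $(v,w)$ is not zero and is multiplied by $e^{N\Delta t}$ every $N$ steps. By scaling $a$, this part can be made arbitrarily small at $n=0$.
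\end{proof}

\subsection{Euler equations of gas dynamics}

Consider a polytropic gas with exponent $\gamma>1$, pressure $p$, velocity $u$ and sound speed $c$. The temperature is proportional to $c^2$. Fix a uniform flow with $0<u^*<c^*$, and put
\[
P=\log\frac p{p^*},\qquad\Sigma=\log\frac c{c^*}-\frac{\gamma-1}{2\gamma}P .
\]
For smooth solutions, the Euler equations are
\[
\partial_tP+u\partial_xP+\gamma\partial_xu=0,\qquad\partial_tu+u\partial_xu+\frac{c^2}\gamma\partial_xP=0,\qquad\partial_t\Sigma+u\partial_x\Sigma=0 .
\]
The speeds are $u+c$, $u$ and $u-c$, with left eigenvectors $\ell_{1,3}=dP\pm\gamma\,du/c$ and $\ell_2=d\Sigma$. Assumptions \textbf{A1--A2} hold on $\mathcal U=\{0<u<c\}$, with $m=2$, $W_{1,3}=P\pm\gamma(u-u^*)/c^*$ and $W_2=\Sigma$. The vectors $r_1,r_2$ span the kernel of $\ell_3$, and
\[
\ell_3\wedge d\ell_3=\gamma c^{-2}\,dP\wedge dc\wedge du\neq0 .
\]
So \textbf{N} holds. Corollary \ref{cor:fail} and Theorem \ref{thm:sharp} apply for every feedback $G$.

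Now prescribe the inlet velocity and temperature, with errors $\epsilon_1$ and $\epsilon_2$, and take an absorbing outlet:
\begin{equation}\label{eq:eulerbc}
u(0,t)=u^*+\epsilon_1(t),\qquad c(0,t)=c^*e^{\epsilon_2(t)},\qquad W_3(l,t)=0 .
\end{equation}
At $x=0$ this reads $W_1=W_3+b_1$ and $W_2=-\frac{\gamma-1}{2\gamma}W_3+b_2$, where $(b_1,b_2)$ is an invertible linear function of $(\epsilon_1,\epsilon_2)$. The matrix $K$ is strictly triangular. Hence the undisturbed linearised system reaches zero in finite time, and \textbf{L} holds. By Theorems \ref{thm:iss} and \ref{thm:sharp}, the best tolerance of the scheme is exactly of order $\sqrt{\Delta x}$. For the differential equation, the pressure admits no bound in terms of the size of the errors.

\begin{Cc}\label{cor:euler}
Let $\bar p>0$ and $\eps>0$ be arbitrary. There are smooth errors with $|\epsilon_1|,|\epsilon_2|\le\eps$ and a time $T\le\eps$ such that the solution of the Euler equations with \eqref{eq:eulerbc}, starting from the uniform flow, is smooth up to time $T$ and satisfies $p(0,T)=\bar p$.
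\end{Cc}

\begin{proof}
The forms $du$, $dc$ and $\ell_3$ are independent on $\mathcal U$, so every pair $(U,0)$ is regular. Along a lift, the outlet state is constant and the inlet state obeys $dP=\gamma\,du/c$. We may assume that $\eps$ is small. One turn of $(\epsilon_1,\epsilon_2)$ around the boundary of $[0,\eps]^2$ changes $P$ by $\pm\gamma\eps(1-e^{-\eps})/c^*$, according to its orientation. The set $\mathcal U$ does not restrict $P$, so the lift passes $\log(\bar p/p^*)$ after finitely many turns. Theorem \ref{thm:lift} and the continuity of $p(0,\cdot)$ give the claim.
\end{proof}

\subsection{Saint-Venant equations}

Theorem \ref{thm:iss} applies to the nonlinear Saint-Venant equations near any smooth subcritical steady state with positive velocity, including friction and a smooth slope. Condition \textbf{N} cannot hold for two equations. Nevertheless, bores produce a drift like that of Corollary \ref{cor:fail}. This contrasts with the Cauchy problem, for which Glimm and Lax \cite{GL} constructed solutions from data of small amplitude without any bound on the variation.

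Consider a flat channel without friction,
\[
\partial_tH+\partial_x(HV)=0,\qquad\partial_t(HV)+\partial_x\big(HV^2+\tfrac12gH^2\big)=0 .
\]
Let $W_{1,2}$ be the deviations of $V\pm2\sqrt{gH}$ from their values at a constant subcritical state. Impose
\[
W_1(0,t)=\kappa_{12}W_2(0,t)+b_1(t),\qquad W_2(l,t)=\kappa_{21}W_1(l,t),
\]
with arbitrary gains $\kappa_{12}$ and $\kappa_{21}$.

\begin{Prop}\label{prop:sv}
Let $\rho>0$ be such that the segment $I=\{(\kappa_{12}z,z):0\le z\le\rho\}$ consists of subcritical states. For every $\eps>0$ there are a piecewise constant disturbance with $|b_1|\le\eps$, a time $T\le\eps$, and a piecewise smooth entropy solution with $W_0=0$ and $W_2(0,T)\ge\rho$.
\end{Prop}

\begin{proof}
Fix a small $\mu>0$. Given a state $(H_0,V_0)$ in $I$, put $H_1=(1+\mu)H_0$ and
\[
V_1=V_0+(H_1-H_0)\sqrt{\frac{g(H_0+H_1)}{2H_0H_1}} .
\]
The left state $(H_1,V_1)$ and the right state $(H_0,V_0)$ form an admissible bore with positive speed. The inequality $(\sqrt{H_0}+\sqrt{H_1})^2(H_0+H_1)>8H_0H_1$ gives $V_1-V_0>2\sqrt{gH_1}-2\sqrt{gH_0}$. So $W_2$ increases from state $0$ to state $1$. The increase is $o(\mu)$, and for fixed $\mu$ it has a positive lower bound on $I$. The increase of $W_1$ is of exact order $\mu$.

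Let state $2$ have the same $W_2$ as state $1$, and $W_1=\kappa_{12}W_2$. For small $\mu$, its value of $W_1$ is less than that of state $1$. The left state $2$ and the right state $1$ are therefore joined by a rarefaction with positive speeds. State $1$ corresponds to $b_1=O(\mu)$, and state $2$ to $b_1=0$. Repeat the cycle, starting from state $2$. After finitely many cycles, $W_2\ge\rho$.

All wave speeds lie in an interval $[s_-,s_+]$ with $s_->0$. Choose $T<\min\{\eps,l/s_+\}$ and $0<\theta<s_-/s_+$. Emit the $q$-th wave from $x=0$ at time $T(1-\theta^q)$. Up to time $T$, no wave meets another one or reaches $x=l$. These waves and the constant states between them form the required solution.
\end{proof}

\section{Conclusion}\label{sec:concl}

Under a strict CFL condition, mesh-uniform linear stability in the maximum norm carries over to the nonlinear upwind scheme for arbitrary disturbances of amplitude $c\sqrt{\Delta x}$. Under Condition \textbf{N}, which holds for subsonic gas dynamics, this is the largest order for which the gain can be linear and independent of the mesh, whatever the smooth static feedback. In that case the differential equation has no corresponding estimate. The robustness to rough disturbances which a simulation shows on a fixed mesh is then an effect of numerical viscosity.

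Some questions remain open. Condition \textbf{N} is sufficient for the negative results, and we do not determine the best tolerance for every system which violates it. In particular, for the Saint-Venant scheme we prove only that the tolerance is at least $c\sqrt{\Delta x}$ under \textbf{L}. The large deviations in Corollaries \ref{cor:fail} and \ref{cor:euler} and in Proposition \ref{prop:sv} occupy a thin layer at the boundary, so they do not exclude ISS in the $L^2$-norm. Loss of stability in that norm is proved here only for the example of Proposition \ref{prop:ex}.

\end{document}
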